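# The order of the steps in countable systems of split mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karahan and Ugwunnadi solve $N$ split mixed equilibrium problems, together with a fixed point problem for demimetric mappings, by a Halpern iteration that sweeps through the $N$ problems at each step. We determine how far their theorem extends to consistent countable systems when the sweeps have lengths $N_n\to\infty$.

Suppose first that the sweeps follow a fixed linear order on $\mathbb N$. In infinite dimension, convergence to the nearest solution holds for all systems and all $N_n\to\infty$ exactly when the order type is an ordinal below $\omega^2$, or $l+\omega^*$ with $l$ finite, or $\omega+\omega^*$. In finite dimension at least two, it holds exactly when the order contains no copy of $\omega^*+\omega^*$. The same conditions characterize convergence uniformly in a fixed length $N$. We also classify the orders for systems with affine solution sets.

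Independent random reshuffling gives mean square convergence in finite dimension, but can converge almost surely to a non-solution in infinite dimension. Finally, all orderings work if $N_n\alpha_n\to0$, where $\alpha_n$ is the anchor weight, and one ordering fails in the plane whenever $\liminf N_n\alpha_n>0$.

Keywords: Split problem, Equilibrium problem, Halpern iteration, Order type, Random reshuffling

2020 MSC: 47H09, 47J25, 06A05

## 1 Introduction and Preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $\mathbb N=\{1,2,\dots\}$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$.

**Definition 1.1.** Let $D\subset H_1$ be closed and convex, and let $S:D\to H_1$ have a fixed point.

1. $S$ is *$k$-demimetric* [16], where $k<1$, if $\langle x-q,x-Sx\rangle\ge\frac{1-k}{2}\|x-Sx\|^2$ for all $x\in D$ and $q\in\operatorname{Fix}S$.
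2. $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

Equilibrium problems are understood in the sense of Blum and Oettli [5]. Let $C$ be a nonempty closed convex set. Let $F:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed equilibrium problem $(C,F,\varphi)$ has the solution set
$$MEP(F,\varphi)=\{z\in\operatorname{dom}\varphi:\ F(z,y)+\varphi(y)\ge\varphi(z)\ \ \forall y\in C\}.$$
Its resolvent $T_r^Fx$ is the point $z\in\operatorname{dom}\varphi$ with
$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
We assume that this point exists for every $x$ and every $r>0$; see [10, Lemma 2.8] for sufficient conditions. Then $T^F_r$ is single valued and firmly nonexpansive, and $\operatorname{Fix}T^F_r=MEP(F,\varphi)$.

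In 2017, Onjai-uea and Phuengrattana [12] coupled two such problems through $A$. In 2023, Karahan and Ugwunnadi [10] treated finitely many coupled pairs. We allow countably many.

**Definition 1.2.** Fix $k<1$. A *system* consists of mixed equilibrium problems $(C_i,F_i,\varphi_i)$ in $H_1$ and $(Q_i,G_i,\phi_i)$ in $H_2$, for $i\in\mathbb N$, and of $k$-demimetric mappings $S_m:D\to H_1$, for $m\in\mathbb N$. The set $D$ contains every $C_i$, and each $I-S_m$ is demiclosed at zero. We put
$$\Gamma_0=\bigcap_m\operatorname{Fix}S_m,\qquad \Gamma_i=\{x\in MEP(F_i,\varphi_i):Ax\in MEP(G_i,\phi_i)\},$$
and require that $\Gamma=\bigcap_{i\ge0}\Gamma_i\neq\emptyset$. The system is *flat* if $\Gamma_i$ is an affine subspace for every $i\ge1$.

The step for the $i$th pair is
$$J_{i,r}=T_r^{F_i}U_{i,r},\qquad U_{i,r}=I-\gamma A^*(I-T_r^{G_i})A .$$
For a finite word $\sigma=(i_1,\dots,i_N)$ put $J_r^\sigma=J_{i_N,r}\cdots J_{i_1,r}$, so that the first letter acts first. A *sweep of length $N$* is a word that lists each of $1,\dots,N$ once. Given $u,x_1\in H_1$ and sweeps $\sigma_n$ of lengths $N_n$, consider
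$$\begin{cases}u_n=J_{r_n}^{\sigma_n}x_n,\\ y_n=(1-\beta_n)u_n+\beta_n\sum_{m}\eta_mS_mu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\delta)x_n+\delta y_n\big).\end{cases}\tag{1.2}$$
The parameters are fixed once and for all, subject only to the following conditions:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<a\le\beta_n\le b<1-k$ and $0<\delta<1$;

(iii) $\eta_m>0$ and $\sum\eta_m=1$;

(iv) $r_n\ge r_0>0$, $\gamma>0$ and $\gamma\|A\|^2\le1$.

The sets $\Gamma_i$ are closed and convex. We write $p=P_\Gamma u$ and $p_N=P_{\Gamma_0\cap\dots\cap\Gamma_N}u$. The main result of [10] reads as follows.

**Theorem 1.3** ([10, Theorem 3.1]). *If $N$ is fixed and $\sigma_n=(N,N-1,\dots,1)$ for all $n$, then $x_n\to p_N$.*

The statement in [10] carries some further hypotheses, such as boundedness of $C_i$ and $Q_i$, which will not be needed. It also defines $S_m$ only on $\bigcap C_i$. We use the larger domain $D$ so that $S_mu_n$ is always defined.

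At the end of their paper, Karahan and Ugwunnadi observe in an example on the real line that the iterates hardly depend on $x_1$ or on $N$. This raises two questions. Is the convergence uniform in $N$? Can $N$ grow with $n$, so that the equilibrium problems, like the mappings $S_m$, may be infinite in number? For fixed $N$ the order within a sweep is a matter of labelling. We show that it decides both questions, and we find all the fixed orders for which the answers are positive. We then treat random and arbitrary reorderings.

Halpern's iteration [8] was extended to finite compositions by Bauschke [2]. Countable families have been handled by damped compositions [15] and by averages over a predetermined collection of strings [7]. For sequences of operators, convergence is known to follow from a joint demiclosedness property, namely condition (Z) of Aoyama, Kimura and Kohsaka [1], which is close to the coherence of Bauschke and Combettes [3]. Cegielski, Reich and Zalas [6] showed that such regularity passes to products with a fixed number of factors. Our results concern undamped products whose length is unbounded. To our knowledge, neither the classification by order type nor the dichotomy for random reshuffling has appeared before.

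Three classical devices enter the proofs. They are Opial's comparison of asymptotic distances [13], Hausdorff's condensation of linear orders [14], and the turning of a vector by many projections, as used by Hundal [9] and by Kopecká and Paszkiewicz [11].

## 2 Preliminaries

We use two standard facts [4]. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero. The projections of a point onto a decreasing sequence of closed convex sets converge to its projection onto their intersection, when this is nonempty. In particular, $p_N\to p$.

**Lemma 2.1.** *Each $J_{i,r}$ is nonexpansive and has the following properties.*

1. *For $q\in\Gamma_i$ we have $\|x-q\|^2-\|J_{i,r}x-q\|^2\ge\frac12\|x-J_{i,r}x\|^2$. If $\Gamma_i$ is affine, the left side does not depend on $q\in\Gamma_i$.*
2. *If $r_\nu\ge r_0$, $\xi_\nu\rightharpoonup z$ and $\xi_\nu-J_{i,r_\nu}\xi_\nu\to0$, then $z\in\Gamma_i$.*

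**Proof.** We drop the subscripts. Since $I-T^G$ is firmly nonexpansive and $\gamma\|A\|^2\le1$, the mappings $U$ and $J$ are nonexpansive. Let $e=(I-T^G)Ax$. Then $\langle e,Ax-Aq\rangle\ge\|e\|^2$ and $\|x-Ux\|^2\le\gamma\|e\|^2$. Therefore
$$\|x-q\|^2-\|Jx-q\|^2\ge\gamma\|e\|^2+\|Ux-Jx\|^2\ge\tfrac12\|x-Jx\|^2.\tag{2.1}$$
The left side is an affine function of $q$, and a nonnegative affine function on an affine subspace is constant. This proves (1).

Under the hypotheses of (2), the left side of (2.1) tends to zero. So $e_\nu\to0$, $U\xi_\nu\rightharpoonup z$ and $U\xi_\nu-T^FU\xi_\nu\to0$. It remains to show, for either resolvent, that $w_\nu\rightharpoonup w$ and $w_\nu-T_{r_\nu}w_\nu\to0$ imply $T_1w=w$. Put $v_\nu=T_{r_\nu}w_\nu$ and $w_\nu'=v_\nu+(w_\nu-v_\nu)/r_\nu$. By (1.1), $T_1w'_\nu=v_\nu$. Hence $w_\nu'\rightharpoonup w$ and $w'_\nu-T_1w'_\nu\to0$, and demiclosedness applies. □

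Consider one step of (1.2) from a point $x$, with a sweep $\sigma$ and parameters $r\ge r_0$ and $\beta\in[a,b]$. Let $x=x^0,x^1,\dots,x^N$ be the successive points of the sweep, and put
$$y=(1-\beta)x^N+\beta\sum_m\eta_mS_mx^N,\qquad \Phi x=(1-\delta)x+\delta y .$$
The series converges because $\|x^N-S_mx^N\|\le\frac2{1-k}\|x^N-p\|$. The *loss* of the step is
$$\Delta=\|x-p\|^2-\|\Phi x-p\|^2 .$$

**Lemma 2.2.** *There is $c>0$, depending only on $a,b,k,\delta$, such that each of the nonnegative numbers*
$$\sum_{j=1}^N\|x^j-x^{j-1}\|^2,\quad \|x-p\|^2-\|x^N-p\|^2,\quad \Sigma:=\sum_m\eta_m\|x^N-S_mx^N\|^2,\quad \|x-x^N\|^2,\quad\|x-\Phi x\|^2$$
*is at most $c\Delta$. In particular,*
$$\max_j\|x^j-x\|^2\le cN\Delta.\tag{2.2}$$

**Proof.** We have
$$\Delta=\delta\big(\|x-p\|^2-\|y-p\|^2\big)+\delta(1-\delta)\|x-y\|^2.$$
The demimetric inequality and convexity of $\|\cdot\|^2$ give
$$\|y-p\|^2\le\|x^N-p\|^2-a(1-k-b)\Sigma,\qquad\|y-x^N\|^2\le b^2\Sigma.$$
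Lemma 2.1 gives $\|x-p\|^2-\|x^N-p\|^2\ge\frac12\sum_j\|x^j-x^{j-1}\|^2$. These relations yield the five bounds, and (2.2) follows by the Cauchy–Schwarz inequality. □

The next lemma is a uniform form of the usual argument based on condition (Z).

**Lemma 2.3.** *Let $\mathcal P$ be a set of sweeps and $\kappa:\mathbb N\to[1,\infty)$. Assume the following.*

**(Z)** *If $\xi_\nu\rightharpoonup z$, and steps from $\xi_\nu$ with sweeps in $\mathcal P$ of lengths $N_\nu\to\infty$ have losses satisfying $\kappa(N_\nu)\Delta_\nu\to0$, then $z\in\Gamma$.*

*Then for all $\varepsilon>0$ and $R>\|u-p\|$ there are $N_*$ and $\alpha_*>0$ such that*
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\varepsilon\alpha_n\tag{2.3}$$
*whenever $\|x_1-p\|\le R$, $\sigma_n\in\mathcal P$, $N_n\ge N_*$ and $\kappa(N_n)\alpha_n\le\alpha_*$. The same holds for random sweeps if the loss in (Z) and the left side of (2.3) are averaged over the sweep, with the starting point of the step held fixed.*

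**Proof.** By induction, $\|x_n-p\|\le R$. We have
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\big(\|x_n-p\|^2-\Delta_n\big)+2\alpha_n\langle u-p,x_{n+1}-p\rangle$$
and $\|x_{n+1}-x_n\|\le2R\alpha_n+\sqrt{c\Delta_n}$. Also $2\alpha_nR\sqrt{c\Delta_n}\le\Delta_n/4+4cR^2\alpha_n^2$. Thus, for $\alpha_n\le1/4$,
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2-\tfrac12\Delta_n+2\alpha_n\langle u-p,x_n-p\rangle+4(1+c)R^2\alpha_n^2.\tag{2.4}$$

There are $N_*$ and $\theta>0$ such that $\kappa(N)\Delta\ge\theta$ for every step with a sweep in $\mathcal P$ of length $N\ge N_*$ from a point $x$ satisfying
$$\|x-p\|\le R,\qquad\langle u-p,x-p\rangle\ge\varepsilon/4.$$
Otherwise weak compactness and (Z) would give $z\in\Gamma$ with $\langle u-p,z-p\rangle>0$, contrary to $p=P_\Gamma u$.

Choose $\alpha_*\le1/4$ with $4R^2\alpha_*\le\theta$ and $4(1+c)R^2\alpha_*\le\varepsilon/2$. If $\langle u-p,x_n-p\rangle<\varepsilon/4$, then (2.3) follows at once from (2.4). If not, then $\Delta_n/2\ge2R^2\alpha_n$, and (2.3) follows again. Inequality (2.4) can be averaged over the sweep, so the same proof covers the random case. □

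If (2.3) holds for all $n\ge n_0$, then
$$\|x_n-p\|^2\le\varepsilon+R^2\prod_{n_0\le l<n}(1-\alpha_l)\qquad(n\ge n_0),\tag{2.5}$$
and the product tends to zero.

Let $\prec$ be a linear order on $\mathbb N$. The *$\prec$-sweep* of length $N$ lists $1,\dots,N$ in $\prec$-increasing order. Thus each new problem is inserted somewhere in the previous sweep.

As usual, $\omega$ is the type of the natural order of $\mathbb N$, a star denotes reversal, and $+$ denotes concatenation. The type $\omega\cdot j$ consists of $j$ consecutive copies of $\omega$, and $\omega^2=\omega+\omega+\cdots$. An order *contains* a type if some subset has that type. The sweeps in Theorem 1.3 come from an order of type $\omega^*$.

**Lemma 2.4.** *If $\prec$ contains neither $\omega^*+\omega$ nor $\omega+1+\omega^*$, then it is a well-order, the reverse of a well-order, or of type $\omega+\omega^*$.*

**Proof.** Suppose that both an infinite increasing and an infinite decreasing sequence exist. Since $\omega^*+\omega$ is excluded, every increasing sequence lies entirely below every decreasing one.

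Suppose that some $i$ has infinitely many predecessors and infinitely many successors. Each of these two sets contains an infinite monotone sequence. If the one below $i$ is decreasing, then every increasing sequence lies below $i$. So in either case there is an increasing sequence below $i$. By symmetry there is a decreasing sequence above $i$, and we obtain $\omega+1+\omega^*$.

Hence every element has finitely many predecessors or finitely many successors. Both kinds occur infinitely often, so the type is $\omega+\omega^*$. □

Our deterministic counterexamples are *projection systems*. In these, $C_i=D=H_1$, $Q_i=H_2$, $F_i=0$, $G_i=0$, $\phi_i=0$ and $S_m=I$. The function $\varphi_i$ is the indicator of a hyperplane through $0$, of a half-space bounded by such a hyperplane, or of $H_1$. That set is $\Gamma_i$, and $J_{i,r}=P_{\Gamma_i}$ for all $r$. We write $J^{(N)}$ for the product along the $\prec$-sweep of length $N$.

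**Lemma 2.5.** *Let $e,f$ be an orthonormal basis of a plane $E\subset H_1$, let $g(t)=e\cos t+f\sin t$, and let $0=t_0<\dots<t_M$. Let $P_j$ be the projection onto $g'(t_j)^\perp$. For $h\perp E$ and $\lambda\ge0$,*
$$P_M\cdots P_1(h+\lambda e)=h+\lambda\chi\, g(t_M),\qquad 0\le1-\chi\le\tfrac12\sum_j(t_j-t_{j-1})^2,\tag{2.6}$$
*where $\chi=\prod_j\cos(t_j-t_{j-1})$. If $t_M=\pi/2$, the same formula holds for the projections onto the half-spaces $\{x:\langle x,g'(t_j)\rangle\ge0\}$. All these half-spaces contain $f$, and the last one is $\{x:\langle x,e\rangle\le0\}$.*

**Proof.** We have $P_jg(t_{j-1})=\cos(t_j-t_{j-1})g(t_j)$ and $1-\chi\le\sum_j(1-\cos(t_j-t_{j-1}))$. For the half-spaces, use $\langle g(t),g'(t_j)\rangle=\sin(t-t_j)$. □

Consequently, if $\|y\|=\|y'\|$ and $y-y'\in E$, a finite string of hyperplane projections whose normals span $E$ carries $y$ as close to $y'$ as we wish. We call it a *turn from $y$ to $y'$ in $E$*. Each of its factors fixes $E^\perp$ pointwise, and a system containing the turn has $\Gamma\subset E^\perp$.

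## 3 Main Results

Given $\prec$, let $x_n^N$ denote the iterates of (1.2) when the $\prec$-sweep of the fixed length $N$ is used at every step.

**Theorem 3.1.** *Let $\prec$ be a linear order on $\mathbb N$, and let (1.2) use $\prec$-sweeps. Consider either the class of all systems or the class of flat systems, with the following list of order types.*

| $\dim H_1$ | all systems | flat systems |
|---|---|---|
| $1$ | none | none |
| finite, at least $2$ | $\omega^*+\omega^*$ | $\mathbb Q$ |
| infinite | $\omega^*+\omega^*$, $\ \omega^*+\omega$, $\ \omega+1+\omega^*$, $\ \omega^2$ | $(\omega^2)^*$, $\ \omega^*+\omega$, $\ \omega+1+\omega^*$, $\ \omega^2$ |

**(I)** *Suppose that $\prec$ contains none of the listed types. Then for every system in the class, all $u,x_1\in H_1$ and every sequence $N_n\to\infty$, we have $x_n\to P_\Gamma u$. Moreover, for every bounded $B\subset H_1$,*
$$\lim_{n\to\infty}\ \sup_{N\ge1}\ \sup_{x_1\in B}\|x_n^N-p_N\|=0.\tag{3.1}$$

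**(II)** *Suppose that $\prec$ contains one of the listed types, and let $\varepsilon>0$. Then there are a projection system in the class, a unit vector $u$ with $P_\Gamma u=0$, and a nondecreasing sequence $N_n\to\infty$ such that, for $x_1=u$ and every $n$,*
$$\|x_n-u\|\le\varepsilon\qquad\text{and}\qquad\sup_N\|x_n^N-p_N\|\ge1-\varepsilon .$$

**Proof.** Steps 1–3 establish (Z) for $\prec$-sweeps with $\kappa\equiv1$, and Step 4 deduces (I). Steps 5–7 prove (II).

**Step 1. Limits along a sweep.** Let $\xi_\nu\rightharpoonup z$, $N_\nu\to\infty$ and $\Delta_\nu\to0$. A *cut* is an initial segment $K$ of $(\mathbb N,\prec)$, for example $K_i=\{l:l\prec i\}$. Let $\xi_\nu(K)$ be the point of the $\nu$th sweep reached after the factors with indices in $K$ have acted. These points form a bounded set.

Only countably many cuts will be used. Passing to subsequences, we may assume for each of them that
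$$\xi_\nu(K)\rightharpoonup z(K),\qquad\|\xi_\nu(K)-z(K)\|^2\to V(K).$$
Then $\|\xi_\nu(K)-q\|^2\to V(K)+\|z(K)-q\|^2$ for every $q$. Lemmas 2.1 and 2.2 give three facts.

(a) $z(\emptyset)=z(\mathbb N)=z\in\Gamma_0$ and $V(\emptyset)=V(\mathbb N)$. Also $z(K_i)\in\Gamma_i$ for every $i$.

(b) Two cuts that differ by a finite set have the same values of $z(\cdot)$ and $V(\cdot)$.

(c) If $K\subset K'$ and $q\in\Gamma_i$ for all $i\in K'\setminus K$, then
$$V(K')+\|z(K')-q\|^2\le V(K)+\|z(K)-q\|^2,$$
with equality if the system is flat.

For the equality in (c), note that $\|\cdot-q\|^2$ and $\|\cdot-p\|^2$ decrease by the same amount between the two cuts, and this amount is at most $c\Delta_\nu$. By (a), it suffices to prove that $z(K_i)=z$ for all $i$.

**Step 2. Finite dimension.** Here $V\equiv0$.

Suppose that $\dim H_1=1$. The distances from $p$ to the points of the $\nu$th sweep tend uniformly to $|z-p|$, and the individual steps tend uniformly to zero. If $z\ne p$, the sweep therefore stays on one side of $p$ for large $\nu$. In all cases $z(K_i)=z$.

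Suppose next that $\prec$ does not contain $\omega^*+\omega^*$. We claim that $z(K')=z(K)$ whenever $K\subset K'$ and $K'\setminus K$ is well-ordered. Put $q=z(K)$ and let $i\in K'\setminus K$. If $z(K_l)=q$ for all $l\in K_i\setminus K$, then (a) and (c) give $z(K_i)=q$. By transfinite induction this holds for every $i\in K'\setminus K$, and one more use of (c) proves the claim. For each $i\in\mathbb N$, at least one of $K_i$ and $\mathbb N\setminus K_i$ is well-ordered. Hence $z(K_i)$ equals $z(\emptyset)$ or $z(\mathbb N)$, and both are $z$.

Suppose finally that the system is flat and $\prec$ does not contain $\mathbb Q$. Call $i$ and $j$ equivalent if $l\mapsto z(K_l)$ is constant on the closed interval between them. The classes are intervals. If there were more than one class, two would be adjacent, since a dense order with at least two points contains $\mathbb Q$.

Let $K$ be the cut separating two adjacent classes, and take $i$ in the lower class and $j$ in the upper. Fact (c) for $K_i\subset K$ with $q=z(K_i)$ gives $z(K)=z(K_i)$. The equality in (c) for $K\subset K_j$ with $q=z(K_j)$ gives $z(K)=z(K_j)$. The two classes would then be one. So $z(K_i)$ does not depend on $i$, and (c) for $K_i\subset\mathbb N$ shows that it equals $z$.

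**Step 3. Infinite dimension.** By Lemma 2.4, the type of $\prec$ is
$$\omega+\omega^*,\qquad l+\omega^*\qquad\text{or}\qquad\omega\cdot j+l,$$
or, in the flat case, possibly $l+\omega^*\cdot j$. Here $j\ge1$ and $l\ge0$ are finite. For the first two types, each $K_i$ is finite or cofinite, so (a) and (b) suffice.

For the type $\omega\cdot j+l$, take cuts $\emptyset=L_0\subset\dots\subset L_j$ such that each $L_t\setminus L_{t-1}$ has type $\omega$ and $L_j$ is cofinite. By (b), $z(K_i)=z(L_{t-1})$ for $i\in L_t\setminus L_{t-1}$. So (c) applies with $q=z(L_{t-1})$ and gives
$$\|z(L_t)-z(L_{t-1})\|^2\le V(L_{t-1})-V(L_t).$$
The right sides add up to zero by (a) and (b). Hence every $z(L_t)$, and so every $z(K_i)$, equals $z$.

For a flat system and the type $l+\omega^*\cdot j$, take $L_0$ finite, $L_j=\mathbb N$, and each $L_t\setminus L_{t-1}$ of type $\omega^*$. Now $z(K_i)=z(L_t)$ for $i\in L_t\setminus L_{t-1}$. The equality in (c) with $q=z(L_t)$ gives
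$$\|z(L_t)-z(L_{t-1})\|^2=V(L_t)-V(L_{t-1}),$$
and we sum as before. This proves (Z).

**Step 4. Proof of (I).** Lemma 2.3 and (2.5) give $x_n\to p$ whenever $N_n\to\infty$. They also give (2.5) for $x_n^N$, with one $n_0$ for all $N\ge N_*$ and all $x_1\in B$. Enlarge $N_*$ so that $\|p_N-p\|^2\le\varepsilon$ for $N\ge N_*$.

For each of the finitely many $N<N_*$, repeat the proof of Lemma 2.3 with this fixed length, and with $\Gamma_0\cap\dots\cap\Gamma_N$ and $p_N$ in place of $\Gamma$ and $p$. The corresponding form of (Z) follows from Lemmas 2.1 and 2.2, in particular from (2.2). Thus the upper limit in (3.1) is at most $2\sqrt\varepsilon$, for every $\varepsilon>0$.

**Step 5. Reduction of (II).** Put $\rho=\varepsilon/11$. We shall construct a projection system, a unit vector $u$ with $P_\Gamma u=0$, integers $M_1<M_2<\cdots$ and vectors $v_s$ such that
$$\|v_s-u\|\le\rho,\qquad\varepsilon_s:=\|J^{(M_s)}v_s-v_s\|\to0.\tag{3.2}$$
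We first show that this suffices. In a projection system $\Phi$ is nonexpansive, so a step of length $M_s$ satisfies
$$\|x_{n+1}-v_s\|\le\alpha_n\rho+(1-\alpha_n)\|x_n-v_s\|+\varepsilon_s.\tag{3.3}$$
With $x_1=u$, this gives $\|x_n^{M_s}-u\|\le2\rho+n\varepsilon_s$. Since $p_{M_s}\to0$, the second assertion of (II) follows on letting $s\to\infty$.

For the first assertion, choose $1=n_1<n_2<\cdots$ with $\prod_{n_j\le n<n_{j+1}}(1-\alpha_n)\le\frac12$. Then choose $s_1<s_2<\cdots$ with $(n_{j+1}-n_j)\varepsilon_{s_j}\le\rho$, and put $N_n=M_{s_j}$ for $n_j\le n<n_{j+1}$. If $\|x_{n_j}-u\|\le7\rho$, then (3.3) gives
$$\|x_n-v_{s_j}\|\le2\rho+8\rho\prod_{n_j\le l<n}(1-\alpha_l)\qquad(n_j\le n\le n_{j+1}).$$
So $\|x_n-u\|\le11\rho$ on this interval, and $\|x_{n_{j+1}}-u\|\le7\rho$. Induction on $j$ finishes the reduction.

**Step 6. The types $\mathbb Q$, $\omega^*+\omega^*$, $\omega^*+\omega$ and $\omega+1+\omega^*$.** Let $e_0,e_1,\dots$ be orthonormal and put $u=e_0$. Cases 1 and 2 use only $e_0$ and $e_1$. Every index to which we assign nothing has $\Gamma_i=H_1$. Half-spaces occur only in Case 2, so all the other systems are flat.

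*Case 1: $\mathbb Q$.* Label a subset of $\mathbb N$ order-isomorphically by $\mathbb Q\cap(0,1]$. Put $g(t)=e_0\cos t+e_1\sin t$, and assign the hyperplane $g'(2\pi t)^\perp$ to the label $t$. Then $\Gamma\perp e_0$. For large $N$, the labels of the indices up to $N$, together with $0$, form a partition of $[0,1]$ whose mesh tends to zero. By (2.6), $J^{(N)}u\to u$. Take $v_s=u$.

The remaining types are made of *blocks* of type $\omega$ or $\omega^*$, which we fill in stages. Put $M_0=0$. At stage $s$ we place finitely many finite strings of projections in the blocks, on indices numerically larger than $M_{s-1}$. We then let $M_s$ be the largest index used.

In a block of type $\omega$, the new string is placed so as to act *after* the older strings of that block. In a block of type $\omega^*$, it is placed so as to act *before* them. This is possible because all but finitely many elements of the block qualify. Since projections are nonexpansive, the errors of the new turns at most add up along the sweep. We make their sum less than $1/s$.

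*Case 2: $\omega^*+\omega^*$.* Use the half-space version of Lemma 2.5. At each stage put a quarter turn from $e_0$ to $e_1$ in the first block, and one from $e_1$ to $e_0$ in the second. The older factors of the first block fix $e_1$, and those of the second fix $e_0$. So (3.2) holds with $v_s=u$. Since $0\in\Gamma\subset\{x:\langle x,e_0\rangle\le0\}$, we have $P_\Gamma u=0$.

*Case 3: $\omega^*+\omega$.* At stage $s$ put a turn from $e_0$ to $e_s$ in the first block, and a turn from $e_s$ to $e_0$ in the second, both in $\operatorname{span}\{e_0,e_s\}$. All older factors act between these two turns, and they fix $e_s$. Again we take $v_s=u$, and $\Gamma\perp e_0$.

*Case 4: $\omega+1+\omega^*$.* At stage 1 assign $(e_1-\rho e_0)^\perp$ to the middle index. Let $v_s=e_0+\rho e_{s+1}$. At stage $s$ put a turn from $v_s$ to $e_0+\rho e_1$ in the first block, and a turn back to $v_s$ in the second, both in $\operatorname{span}\{e_1,e_{s+1}\}$.

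The middle factor fixes $e_0+\rho e_1$. The older turns act at the beginning and at the end of the sweep, and they fix $v_s$. So (3.2) holds. The set $\Gamma$ is orthogonal to $e_1$ and to $e_1-\rho e_0$, hence to $e_0$.

**Step 7. The types $\omega^2$ and $(\omega^2)^*$.** Let $B_0\prec B_1\prec\cdots$ be blocks of type $\omega$, and keep $g$ from Case 1. For $0<\theta<1$ define
$$\tau_0=0,\quad\tau_{l+1}=\tau_l+\frac{\theta}{l+1},\qquad\lambda_0=1,\quad\lambda_{l+1}=\frac{\lambda_l}{\cos(\theta/(l+1))}.$$
Take $\theta$ so small that $\lambda_l^2<1+\rho^2$ for all $l$. Put
$$y_{l,s}=\lambda_lg(\tau_l)+\sqrt{1+\rho^2-\lambda_l^2}\;e_{s+1},\qquad E_{l,s}=\operatorname{span}\{g'(\tau_l),e_{s+1}\},$$
and $v_s=y_{0,s}=e_0+\rho e_{s+1}$. All the vectors $y_{l,s}$ have the same norm. Also $y_{l+1,s}-y_{l,s}\in E_{l,s}$, because $\langle y_{l+1,s},g(\tau_l)\rangle=\lambda_l$.

The factors placed in $B_l$ at stage $s$ will have their normals in $E_{l,s}$. Since $y_{l,s}\perp E_{l,s'}$ for $s'<s$, the older factors of $B_l$ then fix $y_{l,s}$.

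At stage $s$, choose $d\ge2$ such that the blocks $B_l$ with $l\ge d$ are still unused. For each $l<d$ put in $B_l$ a turn from $y_{l,s}$ to $y_{l+1,s}$ in $E_{l,s}$. The blocks $B_0,\dots,B_{d-1}$ now carry $v_s$ as close to $y_{d,s}$ as we wish.

To return to $v_s$, choose $\tau$ with $\langle y_{d,s}-v_s,g(\tau)\rangle=0$, and take a turn $\Pi$ from $y_{d,s}$ to $v_s$ in $\operatorname{span}\{g'(\tau),e_{s+1}\}$. We have $\tau_l\to\infty$ and $\tau_{l+1}-\tau_l\to0$. Hence there is $l\ge d$ with $\tau_l-\tau$ arbitrarily close to a multiple of $2\pi$.

Let $O$ rotate $\operatorname{span}\{e_0,e_1\}$ through the angle $\tau_l-\tau$ and fix its orthogonal complement. Then $O\Pi O^{-1}$ is a string of hyperplane projections with normals in $E_{l,s}$, and $\|O\Pi O^{-1}-\Pi\|\le2\|O-I\|$. Place this string in $B_l$. With all errors small enough, $\varepsilon_s<1/s$. The set $\Gamma$ is orthogonal to $g'(\tau_0)$ and $g'(\tau_1)$, hence to $e_0$. This settles $\omega^2$.

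If $\prec$ contains $(\omega^2)^*$, apply this construction to the reversed order. Reversing a product $T$ of orthogonal projections gives $T^*$, and
$$\|T^*v-v\|^2\le2\langle v,v-Tv\rangle\le2\|v\|\,\|v-Tv\|.$$
So (3.2) holds for $\prec$ as well. □

In particular, the order used in [10] gives convergence uniformly in $N$ and in bounded sets of initial values, in every Hilbert space. An experiment on the real line cannot detect the role of the order, since there every order has this property.

We next ask whether a fresh random order at each step avoids the obstructions.

**Theorem 3.2.** *Let the lengths $N_n$ be deterministic. Let the sweeps $\sigma_n$ be independent, each uniformly distributed over the sweeps of length $N_n$.*

**(I)** *If $\dim H_1<\infty$, then $\mathbb E\|x_n-P_\Gamma u\|^2\to0$ for every system, all $u,x_1$ and every sequence $N_n\to\infty$.*

**(II)** *If $\dim H_1=\infty$ and $r_n\equiv r$, then there are a flat system, a unit vector $u$ with $P_\Gamma u=0$, and an increasing sequence $N_n$ such that $x_n\to u$ almost surely for every $x_1$.*

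**Proof of (I).** By Lemma 2.3 it suffices to prove the averaged form of (Z) with $\kappa\equiv1$. Let $\xi_\nu\to z$, $N_\nu\to\infty$ and $\mathbb E\Delta_\nu\to0$. Choosing sweeps whose loss is at most the average, we get $z\in\Gamma_0$ from Lemma 2.2.

Suppose that $z\notin\Gamma_i$ for some $i\ge1$. By Lemma 2.1(2), there are $\varepsilon,\theta>0$ such that
$$\|x-J_{i,r}x\|\ge\theta\quad\text{whenever }\|x-z\|\le3\varepsilon\text{ and }r\ge r_0.\tag{3.4}$$
Take a ball centred at $p$ that contains every $\xi_\nu$. Choose $h$ such that, among any $h$ points of this ball, two are within distance $\varepsilon$. Fix a large $\nu$, so that $N_\nu>i$ and $\|\xi_\nu-z\|\le\varepsilon$, and drop it from the notation.

Delete the letter $i$ from a uniform sweep. The resulting word $\tau$ is a uniform ordering of the other $N-1$ letters. By nonexpansiveness, the deletion moves the end point by at most the length of the deleted step. Lemma 2.2 therefore gives $\mathbb E\|J^\tau\xi-\xi\|^2\le4c\,\mathbb E\Delta$. For large $\nu$ it follows that
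$$\mathbb P\big(\|J^\tau\xi-\xi\|\le\varepsilon\big)\ge\tfrac12.\tag{3.5}$$

Choose $t_1,\dots,t_h$ uniformly in $\{0,\dots,N-1\}$, independently of each other and of $\tau$. For $l<l'$, cut $\tau$ after $t_l$ and after $t_{l'}$ letters, writing $\tau=XYZ$. Form the sweep
$$\sigma_{l,l'}=X\,Z\,i\,Y.$$
Given the cut positions, the word $XZY$ is uniformly distributed. The length of $Y$ takes each value with probability at most $2/N$. So $\sigma_{l,l'}$ equals any given sweep with probability at most $2/N!$, and its expected loss is at most $2\,\mathbb E\Delta$.

By the choice of $h$, some pair $l<l'$ has $\|J^X\xi-J^{XY}\xi\|\le\varepsilon$, and hence $\|J^{XZ}\xi-J^\tau\xi\|\le\varepsilon$. On the event in (3.5), the sweep $\sigma_{l,l'}$ for this pair applies $J_i$ within $3\varepsilon$ of $z$. By (3.4) and Lemma 2.2, its loss is at least $\theta^2/c$. Summing over all pairs and taking expectations gives
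$$\frac{\theta^2}{2c}\le h^2\,\mathbb E\Delta,$$
which is false for large $\nu$. Thus $z\in\Gamma$.

**Proof of (II).** Take $C_i=D=H_1$, $Q_i=H_2$, $\varphi_i=0$, $\phi_i=0$, $G_i=0$ and $S_m=I$. Fix a unit vector $u$ and put $M_0=0$. We define the bifunctions $F_i$ in stages.

At stage $s$, let $d$ and $M$ be integers to be chosen below, and put $M_s=M_{s-1}+M$. Take a subspace $E_s\ni u$ of dimension $2d$ such that $E_s\cap u^\perp$ is orthogonal to all earlier $E_{s'}$. Identify $E_s$ isometrically with $\mathbb C^d$ so that $u=d^{-1/2}(1,\dots,1)$. Let $\Lambda$ be the skew operator that equals $2\pi\sqrt{-1}\operatorname{diag}(1,\dots,d)$ on $E_s$ and vanishes on $E_s^\perp$. For $M_{s-1}<i\le M_s$ put
$$F_i(x,y)=\frac1{rM}\langle\Lambda x,y-x\rangle .$$
These new indices all have $\Gamma_i=E_s^\perp$ and the same step $J=(I+\Lambda/M)^{-1}$. Hence the system is flat and $P_\Gamma u=0$.

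If $y\in E_s$, every older step $J'$ fixes $y-\langle y,u\rangle u$. Since $J'$ is linear and firmly nonexpansive, $\|J'y-y\|\le|\langle y,u\rangle|$. For a uniform sweep $\sigma$ of length $M_s$, let $t_i$ be the number of new letters that precede the old letter $i$. It is uniform on $\{0,\dots,M\}$. By nonexpansiveness,
$$\|J^\sigma u-J^Mu\|\le\sum_{i\le M_{s-1}}|\langle J^{t_i}u,u\rangle| .$$
For fixed $d$ we have $\max_{0\le t\le M}\|J^t-e^{-t\Lambda/M}\|\to0$ as $M\to\infty$. Also $e^{-\Lambda}=I$. Therefore
$$\limsup_{M\to\infty}\mathbb E\|J^\sigma u-u\|\le M_{s-1}\int_0^1\Big|\frac1d\sum_{l=1}^d\cos2\pi lt\Big|\,dt\le\frac{M_{s-1}}{\sqrt{2d}} .$$
Choose $d$, and then $M$, so that $\mathbb E\|J^\sigma u-u\|\le2^{-s}$.

Now take $N_n=M_n$. Then $\sum_n\|J^{\sigma_n}u-u\|<\infty$ almost surely, and
$$\|x_{n+1}-u\|\le(1-\alpha_n)\|x_n-u\|+\|J^{\sigma_n}u-u\|.$$
Since $\sum\alpha_n=\infty$, it follows that $x_n\to u$ almost surely. □

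The order ceases to matter if the sweeps grow slowly enough.

**Theorem 3.3.** **(I)** *If $N_n\to\infty$ and $N_n\alpha_n\to0$, then $x_n\to P_\Gamma u$ for every system, all $u,x_1$ and arbitrary sweeps $\sigma_n$ of lengths $N_n$.*

**(II)** *If $\dim H_1\ge2$, there are an order $\prec$, a flat projection system and a point $u=x_1$ such that, with $\prec$-sweeps, $\liminf\operatorname{dist}(x_n,\Gamma)>0$ whenever $\liminf N_n\alpha_n>0$.*

**Proof.** By (2.2) and Lemmas 2.1 and 2.2, condition (Z) holds for the set of all sweeps with $\kappa(N)=N$. Lemma 2.3 gives (I).

For (II), label the indices $1,2,3,\dots$ by the dyadic rationals $1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, and order them by their labels. Assign hyperplanes as in Case 1 of Step 6, and take $u=x_1=e_0$. The first $N$ labels divide $[0,1]$ into intervals of length at most $2/N$. By (2.6),
$$J^{(N)}e_0=\chi_Ne_0,\qquad0\le1-\chi_N\le4\pi^2/N.$$
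Thus $x_n=s_ne_0$ for scalars $s_n$. Suppose that $N_n\alpha_n\ge\lambda>0$ for large $n$. For these $n$,
$$s_{n+1}=\alpha_n+(1-\mu_n\alpha_n)s_n,\qquad\text{with }1\le\mu_n\le\mu:=1+4\pi^2/\lambda .$$
Hence $s_{n+1}-1/\mu\ge(1-\mu_n\alpha_n)(s_n-1/\mu)$, and so $\liminf s_n\ge1/\mu$. Since $\Gamma\perp e_0$, the claim follows. □

**Remark 3.4.** The boundedness of $C_i$ and $Q_i$ assumed in [10] does not prevent these failures. When $x_1=u$, all points computed in our examples lie in the closed unit ball. Restricting $C_i$ to this ball, and $Q_i$ to a ball containing its image under $A$, changes neither the iterates nor $P_\Gamma u$. The restricted systems are no longer flat.

## 4 Applications

### 4.1 Application to Grouped Sweeps

A natural variant of (1.2) performs all the steps involving $A$ first, and all the resolvent steps in $H_1$ afterwards. Its behaviour depends on the direction in which the two groups are read. Below, $N=N_n$ and the parameter $r_n$ is suppressed.

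**Corollary 4.1.** *Let $D=H_1$. If the first line of (1.2) is replaced by*
$$u_n=T^{F_N}\cdots T^{F_1}U_N\cdots U_1x_n,$$
*then $x_n\to P_\Gamma u$ for every system and every $N_n\to\infty$. If it is replaced by*
$$u_n=T^{F_1}\cdots T^{F_N}U_1\cdots U_Nx_n,$$
*then this conclusion fails for some system and some $N_n\to\infty$, with $H_1=H_2=\mathbb R^2$ and $A=I$.*

**Proof.** Each $U_i$ and each $T^{F_i}$ is the step of a split problem in which one half is trivial. Give them the indices $2i-1$ and $2i$. The first arrangement then has type $\omega+\omega$, and Theorem 3.1(I) applies.

The second arrangement has type $\omega^*+\omega^*$. Use Case 2 of Step 6, padding with trivial factors so that each $M_s$ is even. Realize the half-spaces of the first block through the functions $\phi_i$. If $P$ is the projection onto such a half-space, then $U_i=I-\gamma(I-P)$ has the same fixed points as $P$, and $U_i^j=P+(1-\gamma)^j(I-P)$. Repeating each half-space often enough therefore reproduces the turn to any accuracy, and Step 5 applies. □

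### 4.2 Application to Systems of Convex Minimization Problems

Take $C_i=D=H_1$, $F_i=0$, $S_m=I$ and trivial problems in $H_2$. Then $J_{i,r}=\operatorname{prox}_{r\varphi_i}$, and (1.2) seeks the common minimizer of the functions $\varphi_i$ nearest to $u$. If each $\varphi_i$ is the indicator of the solution set of a linear equation, (1.2) is an anchored Kaczmarz method. The examples in Theorem 3.1(II) are minimization problems of this form, and the flat ones are linear systems. So the classification does not change for these special cases.

**Corollary 4.2.** *Let $\prec$ be a linear order on $\mathbb N$, and use $\prec$-sweeps.*

1. *The proximal method converges to the nearest common minimizer, for all sequences of proper lower semicontinuous convex functions with a common minimizer, all $u,x_1$ and all $N_n\to\infty$, if and only if $\prec$ contains no type listed for all systems in Theorem 3.1.*
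2. *The anchored Kaczmarz method converges to the nearest solution, for all consistent countable linear systems (zero rows allowed), all $u,x_1$ and all $N_n\to\infty$, if and only if $\prec$ contains no type listed for flat systems in Theorem 3.1.*

## 5 Conclusion

The theorem of Karahan and Ugwunnadi extends to countably many split mixed equilibrium problems, and its convergence is uniform in $N$. Both facts depend on the order of the steps. Theorem 3.1 identifies all fixed orders with these properties in every dimension, for general and for flat systems. Independent random reshuffling always succeeds in mean square in finite dimension, and can fail in infinite dimension.

For arbitrary changing orders, the condition $N_n=o(1/\alpha_n)$ is sufficient, and in dimension at least two it cannot be relaxed to $N_n=O(1/\alpha_n)$. We have not classified the individual sequences of changing deterministic orders that succeed beyond this growth rate.
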